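\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mat}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Res}{Res}

\begin{document}
\title{The Exact ODE Resolution Needed to Identify Attractors in\\ Nonconvex-Nonconcave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
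\maketitle

\begin{abstract}
Grimmer, Lu, Worah and Mirrokni certify that a stationary point attracts a minimax algorithm through a matrix inequality for the algorithm's $O(s)$-resolution ODE, where $s$ is the stepsize. For alternating gradient descent ascent (AGDA) this test misses attractors, whichever norm is used. We determine the resolution at which it becomes necessary and sufficient. If there are $N$ variables and convexity-concavity fails in $q$ directions at the point, resolution order $q(N-q-1)+1$ suffices, with no nondegeneracy assumption. When each player has $n$ variables, this order is optimal for every $1\le q\le n$. Hence the worst-case order is exactly $n^2-n+1$, and the slowest contraction factor at an attractor is $1-\Theta(s^{n^2-n+2})$. We also show that the largest possible number of separate intervals of attracting stepsizes is exactly $1+n(n-1)/2$.
\end{abstract}

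\section{Introduction}
This paper asks which stationary points attract first-order methods for the problem
\begin{equation}\label{eq:minimax}
\min_{x\in\RR^n}\max_{y\in\RR^m}L(x,y),
\end{equation}
where $L$ is smooth but need not be convex in $x$ or concave in $y$. Write $z=(x,y)$, $N=n+m$ and $F=(F_x,F_y)=(\nabla_xL,-\nabla_yL)$. With stepsize $s>0$, gradient descent ascent (GDA) and the extragradient method (EGM) iterate
\[
z^+=z-sF(z)\qquad\text{and}\qquad z^+=z-sF(z-sF(z)),
\]
while alternating gradient descent ascent (AGDA) iterates
\begin{equation}\label{eq:AGDA}
x^+=x-sF_x(x,y),\qquad y^+=y-sF_y(x^+,y).
\end{equation}

All three discretize the flow $\dot z=-F(z)$, yet they have different attractors. \citet{GLWM} explain the differences using the $O(s)$-resolution ODEs of \citet{Lu}. Their main result (Theorem~3.3 there) fixes a norm for each method and gives a matrix inequality that is sufficient, and almost necessary, for the ODE to contract in that norm. Their Theorem~3.8 transfers the conclusion to the algorithm when the inequality holds with a margin proportional to $s$.

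Two things separate this test from a characterization of the algorithm's attractors. The prescribed norm may be the wrong one, and the contraction may be too weak to appear at order $s$. It is natural to allow every norm and to pass to the $O(s^r)$-resolution ODE for a larger $r$. We determine how large $r$ has to be.

\subsection{Our Contributions}
The difficult method is AGDA, and its behavior is governed by one integer. The \emph{nonconvexity index} $q$ of a stationary point is the number of negative eigenvalues of $\nabla^2_{xx}L$ plus the number of positive eigenvalues of $\nabla^2_{yy}L$ at that point.

\begin{enumerate}
\item \textbf{A necessary and sufficient condition of optimal order.}
A stationary point is a linear attractor of AGDA for all small $s$ if and only if the ODE of order $q(N-q-1)+1$ satisfies a matrix inequality of the same kind (Theorem~\ref{thm:main}). For $n=m$ and every $1\le q\le n$, we construct a quadratic problem on which each lower order fails. The worst-case order for $n=m$ is therefore exactly $n^2-n+1$.

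\item \textbf{Stepsize-induced phase transitions.}
The stepsizes for which a given point attracts AGDA form at most $1+q(N-q-1)/2$ intervals. This bound is also attained for $n=m$ and every $1\le q\le n$ (Theorem~\ref{thm:windows}).
\end{enumerate}

\subsection{Related Works}
\paragraph{Resolution ODEs.}
The closest work is \citet{GLWM}, which builds on the hierarchy of \citet{Lu}. \citet{Rosca} derive first-order modified equations for simultaneous and alternating updates, and they point out that the neglected terms prevent an equivalence with the discrete dynamics. Further continuous-time models appear in \citet{Chavdarova}, \citet{WangLuo} and \citet{Feng}. These works study the algorithm through a chosen model. Our question is which order makes the model decisive.

\paragraph{Stability of limit points.}
For a fixed stepsize, linear attraction is decided by the spectrum of the update's Jacobian; \citet{ZPY} develop such criteria for several methods. Local and global rates for AGDA on strongly convex-strongly concave problems are given by \citet{ZWLG} and \citet{LCY}. \citet{WangChizat} characterize local exponential convergence of the flow at Nash equilibria, where $q=0$, and expand the contraction factor of AGDA through order $s^2$. We allow every $q$, and show that the first nonconstant term of that expansion can have order $s^{n^2-n+2}$.

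\paragraph{Techniques.}
The polynomial we use to detect loss of stability is the classical bialternate determinant, or guardian map \citep{Fuller,Saydy}. \citet{Fiez} apply guardian maps to timescale separation in GDA. Our count of its real roots is in the spirit of inertia bounds for indefinite eigenvalue problems \citep{NN}. The examples use Abel's theorem and symmetric determinantal representations \citep{Dixon,Beauville}. They also borrow two standard ideas about degenerating curves: the logarithmic growth of abelian integrals \citep{Fay}, and the description of divisors by integer flows on the dual graph \citep{Baker}.

\section{Attractors Missed at Resolution $O(s)$}\label{sec:examples}
Fix $z^*$ with $F(z^*)=0$. Let $A=\nabla^2_{xx}L(z^*)$, $B=\nabla^2_{xy}L(z^*)$ and $C=-\nabla^2_{yy}L(z^*)$, and set
\[
J=\mat{A}{B}{-B^T}{C},\quad S=\mat{A}{0}{0}{C},\quad H=\mat{0}{B}{B^T}{0},\quad E=\mat{0}{0}{-B^T}{0}.
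\]
Then $J=\nabla F(z^*)$, and $q$ is the number of negative eigenvalues of $S$. The Jacobian of AGDA at $z^*$ is
\begin{equation}\label{eq:T}
T(s)=I-s(I+sE)^{-1}J=I-sJ+s^2EJ.
\end{equation}
We write $\spr$ for the spectral radius. Eigenvalues and roots are counted with algebraic multiplicity.

For GDA and EGM, resolution $O(s)$ is enough. An eigenvalue $\lambda$ of $J$ gives the eigenvalues $1-s\lambda$ and $1-s\lambda+s^2\lambda^2$ for the two algorithms, and $-\lambda\mp s\lambda^2/2$ for their ODEs. For small $s$, all four are stable if $\re\lambda>0$, and none is if $\re\lambda<0$ or $\lambda=0$. If $\lambda\ne0$ is imaginary, EGM and its ODE are stable, while GDA and its ODE are not.

No such argument applies to AGDA, because $T(s)$ is not a function of $J$. Consider first
\[
L(x,y)=-\tfrac12x^2+\sqrt2\,xy-\tfrac12y^2 .
\]
Here $J$ has eigenvalues $\pm i$, and $\spr T(s)=\sqrt{1-s^2}$ for $0<s<1$. The origin attracts AGDA. Since $A=-1$, however, no norm matrix of the form $I+O(s)$ certifies this, including the one in \citet{GLWM}.

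Freeing the norm repairs that example, but coupling several planar problems of equal frequency creates a deeper difficulty. Appendix~\ref{app:sharp} shows that their decay rates are, to leading order in the coupling, the real parts of the eigenvalues of $Z+tD$. Here $t$ is a rescaled stepsize, $D\succeq0$ is diagonal, and $Z$ can be any complex symmetric matrix. Take
\[
Z=\mat{3i}{\sqrt{2+2i}}{\sqrt{2+2i}}{1},\qquad D=\mat1000 .
\]
At $t=0$ the eigenvalues are $i$ and $1+2i$. An eigenvalue $\gamma$ satisfies $t=\gamma-3i+(2+2i)/(1-\gamma)$. For $\gamma=iw$ with $w$ real, the right side has imaginary part $(w-1)^3/(1+w^2)$. So the branch through $i$ has real part of order $t^3$. The next section finds the highest order that such a cancellation can reach.

\section{The Attractive Limit Points of AGDA}
\subsection{$O(s^r)$-Resolution ODE Systems}
Following \citet[Definition~1 and Theorem~1]{Lu}, the $O(s^r)$-resolution ODE of an algorithm is the unique system $\dot z=\sum_{j=0}^rs^jf_j(z)$ whose time-$s$ solution from any point differs from one step of the algorithm by $o(s^{r+1})$. Near $s=0$, define the analytic matrix function
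\[
G(s)=\frac1s\log T(s)=\sum_{j\ge0}s^jG^{(j)}=-J-\frac s2(S+H)J+O(s^2).
\]

\begin{prop}\label{prop:ode}
The point $z^*$ is an equilibrium of the $O(s^r)$-resolution ODE of AGDA, and the Jacobian of this ODE at $z^*$ is $G_r(s)=\sum_{j=0}^rs^jG^{(j)}$.
\end{prop}

\subsection{Necessary and Sufficient Conditions for Local Convergence}
For $P\succ0$ let $\|z\|_P^2=z^TPz$. We call $z^*$ a \emph{linear attractor} of AGDA with stepsize $s$ if, for some $P\succ0$ and $c<1$, all $z$ near $z^*$ satisfy $\|z^+-z^*\|_P\le c\|z-z^*\|_P$. By linearization, this is equivalent to $\spr T(s)<1$.

\begin{definition}
For an integer $r\ge0$, the point $z^*$ \emph{passes the test of order $r$} if there is $b>0$ such that, for every sufficiently small $s>0$, some matrix $P=P(s)$ satisfies
\begin{equation}\label{eq:test}
0\prec P\preceq I,\qquad G_r(s)^TP+PG_r(s)\preceq-bs^rI .
\end{equation}
\end{definition}

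Up to normalization, the discrete-time guarantee of \citet{GLWM} is the case $r=1$ with one particular $P$. Our main result follows.

\begin{theorem}\label{thm:main}
Let $z^*$ be a stationary point of \eqref{eq:minimax} with nonconvexity index $q$.
\begin{enumerate}
\item \textbf{Sufficiency:} If $z^*$ passes the test of some order $r$, then it is a linear attractor of AGDA for all small $s$, and $\spr T(s)\le1-cs^{r+1}$ for some $c>0$.
\item \textbf{Necessity:} If $z^*$ is a linear attractor of AGDA for all small $s$, then it passes the test of every order $r\ge q(N-q-1)+1$.
\item \textbf{Optimality:} Let $n=m$, $1\le q\le n$ and $r=q(N-q-1)+1$. There is a quadratic $L$ of index $q$ whose origin is a linear attractor of AGDA for all small $s$, with
\[
\spr T(s)=1-\Theta(s^{r+1}).
\]
The origin fails every test of order below $r$. Moreover, for each odd $j<r$ and all small $s$, it is an unstable equilibrium of the $O(s^j)$-resolution ODE.
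\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:exact}
Let $r^*(n,m)$ be the least $r$ such that, for all problems \eqref{eq:minimax}, a stationary point passes the test of order $r$ exactly when it is a linear attractor of AGDA for all small $s$. Then
\[
r^*(n,n)=n^2-n+1,\qquad r^*(n,m)\le\min\left\{\left\lfloor (N-1)^2/4\right\rfloor+1,\ 2nm\right\}.
\]
\end{corollary}

Two propositions carry the proof. Suppose $J$ is nonsingular, as it must be at a linear attractor, and define
\[
R(\eta)=J^{-1}(\eta I-S-H).
\]
Since $2E-J=-(S+H)$, equation \eqref{eq:T} gives the Cayley transform
\begin{equation}\label{eq:cayley}
R(2/s)=(I-T(s))^{-1}(I+T(s)).
\end{equation}
Hence $\spr T(s)<1$ exactly when $R(2/s)$ is \emph{positive stable}, meaning that all its eigenvalues have positive real part. With $\rho_1,\dots,\rho_N$ the eigenvalues of $R(\eta)$, put
\[
\Delta(\eta)=\prod_{j<k}(\rho_j+\rho_k),\qquad K=\binom N2 .
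\]
This is the determinant of $R(\eta)\otimes I+I\otimes R(\eta)$ on $\Lambda^2\CC^N$, so it is a real polynomial of degree at most $K$. It is positive wherever $R(\eta)$ is positive stable. Slow contraction as $s\to0$ forces its degree to drop. The minimax structure limits this drop by forcing many real roots.

\begin{prop}\label{prop:count}
Suppose $R(\eta_1)$ is positive stable for some $\eta_1>0$. Take $\eta_0<-2\|S\|-\|H\|$ with $\Delta(\eta_0)\neq0$, and let $u$ be the number of eigenvalues of $R(\eta_0)$ with positive real part. Then $R(\eta)$ is nonsingular for $\eta\ge\eta_1$, and $\Delta$ has at least
\[
K-q(N-q-1)-u/2
\]
roots in $(\eta_0,\eta_1)$.
\end{prop}

The second proposition extends the $2\times2$ example of Section~\ref{sec:examples}. It includes parameters $\theta$, which allow the cancellation to survive the passage from $Z+tD$ to an actual minimax problem.

\begin{prop}\label{prop:model}
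Let $1\le q\le n$ and $r=q(2n-q-1)+1$. There are $D=\diag(d_1,\dots,d_q,0,\dots,0)$ with $d_1,\dots,d_q>0$ and complex symmetric $n\times n$ matrices $Z(\theta)$, analytic in $\theta\in\RR^r$ near $0$, with the following properties.
\begin{enumerate}
\item[(a)] $Z(0)$ has one simple eigenvalue on the imaginary axis, and its other eigenvalues have positive real part.
\item[(b)] The continuation $\gamma(t,\theta)$ of that eigenvalue to $Z(\theta)+tD$ satisfies
\[
\re\gamma(t,\theta)=V(t,\theta)W_\theta(t),\qquad W_\theta(t)=t^r+\sum_{j=0}^{r-1}\theta_jt^j,
\]
where $V$ is analytic and $V(0,0)>0$. If $r>1$, then also $\im\partial_t\gamma(0,0)<0$.
\item[(c)] The trailing $(n-q)\times(n-q)$ block of $Z(0)$ is diagonal, and its diagonal entries have positive real part.
\end{enumerate}
\end{prop}

\begin{remark}
The high order is a cost of expanding in powers of $s$. By \eqref{eq:cayley}, whenever the implicit ODE $(I-\frac s2(S+H))\dot z=-F(z)$ is well defined, $z^*$ is exponentially stable for it exactly when $\spr T(s)<1$. Expanding the inverse matrix to first order recovers the Jacobian $G_1(s)$.
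\end{remark}

\section{Phase Transitions in the Stepsize}\label{sec:windows}
\citet{GLWM} study the Hopf bifurcations that occur as a regularization weight changes. The stepsize alone can also move a conjugate pair of eigenvalues across the stability boundary. For GDA, attraction is then lost for good, because each condition $|1-s\lambda|<1$ defines an interval of stepsizes starting at zero. AGDA can lose and regain attraction many times.

Call a connected component of $\{s>0:\spr T(s)<1\}$ an \emph{attraction window}.

\begin{theorem}\label{thm:windows}
If a stationary point of index $q$ has an attraction window, then it has at most $1+q(N-q-1)/2$ of them. For $n=m$ and every $1\le q\le n$, some quadratic problem attains this bound. In particular, the largest number of windows for $n=m$ is exactly $1+n(n-1)/2$.
\end{theorem}

The upper bound covers all positive stepsizes. The extremal problems are perturbations of those in Theorem~\ref{thm:main}, in which the zero of order $r$ of the decay rate splits into $r$ sign changes.

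\section{Conclusion}
With the norm left free and the resolution raised to order $q(N-q-1)+1$, the ODE test characterizes the linear attractors of AGDA at small stepsizes. For players of equal dimension, both the worst-case order and the largest number of attraction windows are now known exactly. We have not proved the bounds optimal for $n\ne m$, or for an individual index $q>n$. Optimality also refers to the test \eqref{eq:test}, which includes a margin. For the bare stability of the ODE, our examples show failure up to order $r-2$ and leave order $r-1$ open.

\appendix
\section{Deferred Proofs}
For a real square matrix $M$, let $\kappa(M)$ be its number of eigenvalues on the positive imaginary axis.

\begin{lemma}\label{lem:kernel}
The operator $M\otimes I+I\otimes M$ has a kernel of dimension at least $\kappa(M)$ on both the symmetric square and the exterior square.
\end{lemma}
\begin{proof}
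Let $V$ be the sum of the generalized eigenspaces for these eigenvalues. The Jordan forms show that $M|_{\bar V}$ is similar to $-M|_V$. So the kernel on $V\otimes\bar V$ is isomorphic to the commutant of $M|_V$, which has dimension at least $\dim V$. Since $V\cap\bar V=0$, the space $V\otimes\bar V$ embeds in both squares, compatibly with the operator.
\end{proof}

We also use a standard fact: the determinant of an analytic matrix function vanishes at a point to order at least the dimension of the kernel there.

\subsection{Proof of Proposition~\ref{prop:ode}}
The time-$s$ flow of the ODE and the AGDA update are smooth in $(z,s)$, and their Taylor coefficients in $s$ agree through order $r+1$ for every $z$. If $j\le r$ were the first index with $f_j(z^*)\ne0$, the flow would move $z^*$ by $s^{j+1}f_j(z^*)+O(s^{j+2})$, whereas AGDA fixes $z^*$. So $z^*$ is an equilibrium. Let $M(s)$ be the Jacobian of the ODE there. Differentiating the Taylor coefficients in $z$ gives $e^{sM(s)}=T(s)+O(s^{r+2})$. Thus $M(s)=G(s)+O(s^{r+1})$, and $M=G_r$ because $M$ has degree at most $r$. \qed

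\subsection{Proof of Proposition~\ref{prop:count}}
For $\rho\in[-1,1]$, let $h_1(\rho)\ge\dots\ge h_N(\rho)$ be the eigenvalues of the symmetric matrix $(1+\rho)S+\sqrt{1-\rho^2}\,H$. When $|\rho|<1$, a diagonal scaling shows that this matrix is similar to
\[
S+H+\rho J=\mat{(1+\rho)A}{(1+\rho)B}{(1-\rho)B^T}{(1+\rho)C}.
\]
Therefore, for $|\rho|<1$,
\begin{equation}\label{eq:branches}
\det(R(\eta)-\rho I)=\frac{\prod_j(\eta-h_j(\rho))}{\det J},\qquad
\dim\ker(R(\eta)-\rho I)=\#\{j:h_j(\rho)=\eta\}.
\end{equation}
We have $h_1(-1)=0<\eta_1$, and positive stability excludes $h_1(\rho)=\eta_1$ for $\rho\in(-1,0]$. Together with the choice of $\eta_0$, this gives
\begin{equation}\label{eq:range}
\eta_0<h_j(\rho)<\eta_1\qquad\text{for all $j$ and all }\rho\in[-1,0].
\end{equation}
In particular, $R(\eta)$ is nonsingular for $\eta\ge\eta_1$ and for $\eta=\eta_0$.

\paragraph{Reduction to generic data.}
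Since $\Delta(\eta_0)\ne0$, the matrix $R(\eta_0)$ has no eigenvalue on the imaginary axis. So the hypotheses and the value of $u$ persist under small perturbations of $(A,B,C)$. A lower bound on the number of roots in $[\eta_0,\eta_1]$ passes to a nonzero limit of polynomials, and neither endpoint is a root.

We may therefore assume that $S$ has $q$ negative and $p=N-q$ positive eigenvalues, that the $h_j(0)$ are distinct, and that all $h_j'(0)\ne0$. To arrange this, first add a small positive multiple of $I$ to $S$. Next perturb $S+H$, which can be any symmetric matrix, to have simple spectrum. Finally add a still smaller multiple of $I$ to $S$, which shifts all the slopes $h_j'(0)$ by that multiple. Let $n_-$ be the number of negative slopes.

\paragraph{Real pairs.}
We count triples $(\rho,j,k)$ with $0<\rho<1$ and $h_j(\rho)=h_k(-\rho)$. At $\rho=1$, the difference $h_j(\rho)-h_k(-\rho)$ is twice the $j$th eigenvalue of $S$. Comparing its signs near $0$ and at $1$ gives a triple in each of the following cases:
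\[
k<j\le p;\qquad p<j<k;\qquad j=k>p\ \text{ and }\ h_j'(0)>0 .
\]
So there are at least $\binom p2+\binom q2+q-n_-$ triples. By \eqref{eq:range}, each has its common value $\eta=h_k(-\rho)$ in $(\eta_0,\eta_1)$.

\paragraph{Imaginary pairs.}
As $\eta$ goes from $\eta_0$ to $\eta_1$, the number of eigenvalues of $R(\eta)$ in the right half-plane goes from $u$ to $N$. It changes only at the finitely many points where $\Delta$ or $\det R$ vanishes. By \eqref{eq:branches}, at $\eta=h_j(0)$ a simple eigenvalue crosses zero in the direction given by the sign of $h_j'(0)$. These crossings contribute $N-2n_-$ in total. Nonzero imaginary eigenvalues at a point $\eta$ contribute at most $2\kappa(R(\eta))$. Hence
\[
\sum_{\eta_0<\eta<\eta_1}\kappa(R(\eta))\ge n_--u/2 .
\]

\paragraph{Multiplicities.}
Fix $\eta$ and let $V_\rho=\ker(R(\eta)-\rho I)$. The kernel of the operator defining $\Delta(\eta)$ contains $\bigoplus_{0<\rho<1}V_\rho\wedge V_{-\rho}$. By \eqref{eq:branches}, this space has one dimension for each triple with common value $\eta$. The proof of Lemma~\ref{lem:kernel} supplies $\kappa(R(\eta))$ further dimensions, from different generalized eigenspaces. Summing over $\eta$, the number of roots is at least
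\[
\binom p2+\binom q2+q-\frac u2=K-q(N-q-1)-\frac u2 .\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:main}, Parts 1 and 2}
\paragraph{Sufficiency.}
We have $G-G_r=O(s^{r+1})$ and $\|P\|\le1$. So \eqref{eq:test} gives $G^TP+PG\preceq-\frac b2s^rP$ for small $s$. Hence $\|T(s)\|_P=\|e^{sG(s)}\|_P\le e^{-bs^{r+1}/4}$.

\paragraph{Necessity.}
Suppose $\spr T(s)<1$ for all small $s$. Then $J$ is nonsingular and its spectrum lies in the closed right half-plane. Let $\mathcal L_s(P)=G(s)^TP+PG(s)$, acting on symmetric matrices. We claim that
\begin{equation}\label{eq:inverse}
\|\mathcal L_s^{-1}\|=O(s^{-r}).
\end{equation}
Put $\kappa=\kappa(J)$. If $\kappa=0$, then $\mathcal L_0$ is invertible and the claim follows. So let $\kappa\ge1$.

As $\eta\to-\infty$ we have $R(\eta)/\eta\to J^{-1}$, so eventually at most $2\kappa$ eigenvalues of $R(\eta)$ have positive real part. Proposition~\ref{prop:count} then gives
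\[
K-\deg\Delta\le q(N-q-1)+\kappa .
\]
Let $g_j$ be the eigenvalues of $G(s)$. They are bounded and bounded away from zero. By \eqref{eq:cayley}, the eigenvalues of $R(2/s)$ are $\rho_j=-\coth(sg_j/2)$, so
\[
|\rho_j+\rho_k|=\left|\frac{\sinh(s(g_j+g_k)/2)}{\sinh(sg_j/2)\sinh(sg_k/2)}\right|=O\!\left(\frac{|g_j+g_k|}{s}\right).
\]
Consequently, for positive constants $c,c'$,
\[
|\det\mathcal L_s|=\prod_{j\le k}|g_j+g_k|\ge cs^K|\Delta(2/s)|\ge c's^{q(N-q-1)+\kappa}.
\]
By Lemma~\ref{lem:kernel}, $\mathcal L_0$ has corank at least $\kappa$. Deleting a row and a column leaves corank at least $\kappa-1$, so the adjugate of $\mathcal L_s$ is $O(s^{\kappa-1})$. Cramer's rule proves \eqref{eq:inverse}.

All $g_j$ have negative real part, so $P_0=\mathcal L_s^{-1}(-I)$ is positive definite. By \eqref{eq:inverse}, there is $b>0$ such that $P=2bs^rP_0\preceq I$ for small $s$. Then $G_r^TP+PG_r=-2bs^rI+O(s^{r+1})\preceq-bs^rI$. \qed

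\subsection{Proof of Theorem~\ref{thm:main}, Part 3}\label{app:sharp}
Take $Z(\theta)$ and $D$ from Proposition~\ref{prop:model}, which is proved in Appendix~\ref{app:model}, and set $d_j=0$ for $j>q$. Let $\pi_j$ be the diagonal entries of the eigenprojector of $Z(0)$ for $\gamma(0,0)$. Then $\sum_j\pi_j=1$ and $\sum_j\pi_jd_j=\partial_t\gamma(0,0)$. Define
\[
\mu_k=\im\sum_j\pi_j\int_0^1(u-u^2+2ud_j)^k\,du,\qquad1\le k<r/2 .
\]
Replacing $D$ by $\vartheta D$ with $\vartheta>0$ preserves the proposition, after rescaling $t$ and $\theta$. It turns $\mu_k$ into $c_k\vartheta\im\partial_t\gamma(0,0)+O(\vartheta^2)$ with $c_k>0$. So we may assume that all $\mu_k<0$.

\paragraph{The problem.}
Define $\alpha_j\in(0,\pi/2]$ by $\cot^2\alpha_j=2d_j$. Define real symmetric matrices $X=X(\theta)$ and $Y=Y(\theta)$ by
\begin{equation}\label{eq:XY}
Z_{jk}(\theta)=\frac{X_{jk}\sin\frac{\alpha_j+\alpha_k}2+iY_{jk}\cos\frac{\alpha_j-\alpha_k}2}{\sqrt{\sin\alpha_j\sin\alpha_k}} .
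\end{equation}
Let $L=\frac12x^TAx+x^TBy-\frac12y^TCy$, where
\[
A=-\diag(\cot\alpha_j)+\varepsilon X,\quad B=\diag(\csc\alpha_j)+\varepsilon Y,\quad C=\diag(\cot\alpha_j)+\varepsilon X .
\]
At $\varepsilon=0$, the matrix $S$ has $q$ negative eigenvalues. By property (c), the perturbation $\diag(X,X)$ is positive definite on its kernel. So the index is $q$ for small $\theta$ and small $\varepsilon>0$.

\paragraph{Reduction to $Z+tD$.}
At $\varepsilon=0$ the problem splits into $n$ planar problems. In the plane $(x_j,y_j)$, the vector
\[
v_j=\frac{(e^{-i\alpha_j/2},\ e^{i\alpha_j/2})^T}{(1-i)\sqrt{\sin\alpha_j}}
\]
satisfies $Jv_j=iv_j$. With $\Sigma=\diag(I,-I)$, we have $v_j^T\Sigma v_k=1$ for $j=k$ and $0$ otherwise. The rows $v_j^T\Sigma$ are left eigenvectors, because $\Sigma J$ is symmetric. Direct multiplication and \eqref{eq:XY} give, still at $\varepsilon=0$,
\[
v_j^T\Sigma\mat{X}{Y}{-Y}{X}v_k=Z_{jk},\qquad \tfrac12v_j^T\Sigma(S+H)Jv_k=D_{jk}.
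\]
Apply the reduction process for a semisimple eigenvalue \citep[Section~II.2.3]{Kato} to $-G(\varepsilon t)$. On its invariant subspace for the eigenvalues near $i$, this matrix is represented by
\[
iI+\varepsilon\bigl(Z(\theta)+tD+O(\varepsilon)\bigr).
\]
The bracket and the basis are analytic in $(t,\theta,\varepsilon)$, and the basis equals $(v_j)$ at $\varepsilon=0$. The remaining eigenvalues of $-G(\varepsilon t)$ are the complex conjugates of these.

Let $\gamma(t,\theta,\varepsilon)$ be the simple eigenvalue of the bracket that continues $\gamma(t,\theta)$. Map $\theta$ to the Taylor coefficients of $\re\gamma$ in $t$ of orders $0,\dots,r-1$. By property (b), at $\varepsilon=0$ this map vanishes at $\theta=0$, and its derivative there is triangular with diagonal $V(0,0)$. The implicit function theorem gives $\theta(\varepsilon)\to0$ such that
\begin{equation}\label{eq:contact}
\re\gamma(t,\theta(\varepsilon),\varepsilon)=c_\varepsilon t^r+O(t^{r+1}),\qquad c_\varepsilon>0,
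\end{equation}
and the coefficient map remains a local diffeomorphism at $\theta(\varepsilon)$.

Fix a small $\varepsilon>0$ and take $\theta=\theta(\varepsilon)$. By property (a), the other eigenvalues of the bracket have positive real part. So for small $s$,
\[
\spr T(s)=\exp\bigl(-s\varepsilon\re\gamma(s/\varepsilon,\theta,\varepsilon)\bigr)=1-\Theta(s^{r+1}).
\]
Part 1 now shows that every test of order below $r$ fails.

\paragraph{Instability of the lower-order ODEs.}
Since $r$ is odd, an odd order below $r$ equals $2k-1$ with $2k<r$. Let $\Pi$ be the eigenprojector of $J$ for its imaginary eigenvalue near $i$. We have $G_{2k-1}=G-s^{2k}G^{(2k)}+O(s^{2k+1})$. By \eqref{eq:contact}, $G_{2k-1}(s)$ therefore has an eigenvalue with real part
\begin{equation}\label{eq:wrong}
-s^{2k}\re\tr(\Pi G^{(2k)})+O(s^{2k+1}).
\end{equation}
As $\varepsilon\to0$, the trace tends to $\sum_j\pi_j\,v_j^T\Sigma G^{(2k)}v_j$, evaluated on the planar problems.

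On the $j$th planar problem put $\beta=1+2d_j$ and $Q=T(s)-I$. Then $\tr Q=-s^2\beta$, $\det Q=s^2$ and $v_j^T\Sigma Qv_j=-is-s^2\beta/2$. For a $2\times2$ matrix near $I$,
\[
\log(I+Q)=\int_0^1\frac{Q+u(\det Q)I}{\det(I+uQ)}\,du,
\qquad\text{so}\qquad
v_j^T\Sigma G(s)v_j=\int_0^1\frac{-i+s(u-\beta/2)}{1-s^2(u\beta-u^2)}\,du .
\]
The coefficient of $s^{2k}$ is $-i\int_0^1(u\beta-u^2)^k\,du$. Hence $\re\tr(\Pi G^{(2k)})\to\mu_k<0$. If $\varepsilon$ was fixed small enough, then \eqref{eq:wrong} is positive for every $k<r/2$ and all small $s$. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}
The maximum of $q(N-q-1)$ over integers $q$ is $\lfloor(N-1)^2/4\rfloor$. For $N=2n$ it equals $n^2-n$ and is attained at $q=n$. So Theorem~\ref{thm:main} gives every claim except the bound $2nm$.

Suppose $z^*$ attracts for all small $s$. Then the symmetric matrix $\diag(I_n,-I_m)(J+\lambda I)$ is nonsingular for all $\lambda\ge0$. It has $n$ positive and $m$ negative eigenvalues for large $\lambda$, and hence also at $\lambda=0$, where its diagonal blocks are $A$ and $-C$. So $A$ has at most $m$ negative eigenvalues and $C$ has at most $n$. It follows that $q\le2\min\{n,m\}$.

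Say $m\le n$. If $q\ge m$, then $q(N-q-1)\le2m(n-1)$. If $q<m$, then $q(N-q-1)\le2n(m-1)$. Both are less than $2nm$. \qed

\subsection{Proof of Theorem~\ref{thm:windows}}
\paragraph{Upper bound.}
Choose stepsizes from $k$ distinct windows, and let $\eta_1<\dots<\eta_k$ be the corresponding values of $2/s$. Let $\kappa=\kappa(J)$, and let $J$ have $u_J$ eigenvalues with negative real part. We locate roots of $\Delta$ in three disjoint ranges.
\begin{itemize}
\item For very negative $\eta_0$, at most $u_J+2\kappa$ eigenvalues of $R(\eta_0)$ have positive real part. Proposition~\ref{prop:count} gives at least $K-q(N-q-1)-u_J/2-\kappa$ roots below $\eta_1$.
\item For $\eta\ge\eta_1$ the matrix $R(\eta)$ is nonsingular, so positive stability can only be lost at a root of $\Delta$. Each interval $(\eta_j,\eta_{j+1})$ therefore contains a root. It contains at least two, since $\Delta>0$ at both ends.
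\item For large $\eta$, at least $u_J$ eigenvalues of $R(\eta)$ have negative real part. They cross the imaginary axis beyond $\eta_k$ and away from zero. By Lemma~\ref{lem:kernel}, this gives at least $u_J/2$ roots above $\eta_k$.
\end{itemize}
Applied to $J^{-1}$, the same lemma shows that the leading matrix of the pencil defining $\Delta$ has corank at least $\kappa$. Hence $\deg\Delta\le K-\kappa$. Comparing with the three counts gives $2(k-1)\le q(N-q-1)$.

\paragraph{Attainment.}
Keep $\varepsilon$ fixed as in \eqref{eq:contact}. For small $\delta>0$, choose $\theta=\theta(\varepsilon)+O(\delta)$ so that the Taylor coefficients of $\re\gamma$ below order $r$ equal those of $c_\varepsilon\prod_{j=1}^r(t-j\delta)$. As $\delta\to0$,
\[
\delta^{-r}\re\gamma(\delta u,\theta,\varepsilon)\longrightarrow c_\varepsilon\prod_{j=1}^r(u-j)\qquad\text{uniformly for }u\in[0,r+1].
\]
The other eigenvalues stay stable on this range, and the index stays equal to $q$. So the stepsizes $\varepsilon\delta(j+\frac12)$, for $0\le j\le r$, are attracting when $j$ is odd and not attracting when $j$ is even. This gives $(r+1)/2=1+q(N-q-1)/2$ windows. \qed

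\section{Construction of the Extremal Matrices}\label{app:model}
We prove Proposition~\ref{prop:model} by first constructing the characteristic polynomial
\[
\Phi_\theta(w,t)=\det\bigl(wI+i(Z(\theta)+tD)\bigr).
\]
A root $w$ corresponds to the eigenvalue $\gamma=iw$, so $\re\gamma=-\im w$. We will write $\Phi_\theta$ as a complex combination of two real polynomials whose zero sets meet to order $r$ at one point. Two classical results are needed.

\begin{lemma}[Abel's theorem with prescribed values]\label{lem:abel}
Let $\mathcal X$ be a compact connected Riemann surface with points $\infty_1,\dots,\infty_n$ removed. Let $\Omega$ be the space of holomorphic differentials on $\mathcal X$ with at most simple poles at those points. Suppose an integer $1$-chain $\Gamma$ in $\mathcal X$ and numbers $c_j\in\CC$ satisfy
\[
\int_\Gamma\omega=\sum_jc_j\Res_{\infty_j}\omega\qquad\text{for all }\omega\in\Omega.
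\]
Then there is a meromorphic function $\psi$ on the compact surface with divisor $\partial\Gamma$ and with $\psi(\infty_j)=e^{c_j}$.
\end{lemma}
\begin{proof}
We follow the usual proof of Abel's theorem \citep[Section~20]{Forster}. There is a weak solution $\psi_0$ of $\partial\Gamma$, equal to $1$ near each $\infty_j$, with $\frac1{2\pi i}\iint(\bar\partial\psi_0/\psi_0)\wedge\omega=\int_\Gamma\omega$ for $\omega\in\Omega$. This vanishes when $\omega$ has no poles. Hence $\bar\partial\psi_0/\psi_0=\bar\partial\chi$ for a smooth function $\chi$, and $\psi_0e^{-\chi}$ is meromorphic with divisor $\partial\Gamma$. Stokes' theorem gives $\int_\Gamma\omega=-\sum_j\chi(\infty_j)\Res_{\infty_j}\omega$. Every residue vector with sum zero occurs, so $c_j+\chi(\infty_j)$ does not depend on $j$. A constant multiple of $\psi_0e^{-\chi}$ is the required function.
\end{proof}

\begin{lemma}[{\citealp[Theorem~B and Remark~4.4]{Beauville}}]\label{lem:det}
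Every irreducible complex ternary form of degree $n$ is the determinant of a symmetric $n\times n$ matrix of linear forms whose cokernel is the direct image of a line bundle on the normalization of the curve. In particular, the corank of the matrix at a point is at least the number of branches of the curve through that point.
\end{lemma}

\subsection{A Curve Close to a Union of Lines}
Fix distinct $d_1,\dots,d_q>0$ and put $\Psi(w,t)=\prod_{j\le q}(w+id_jt)$. Real and imaginary parts of polynomials are taken coefficientwise. As $w$ runs through $\RR$, the argument of $\Psi(w,1)$ decreases strictly from $q\pi$ to $0$, and it equals $q\pi/2$ at $w=0$. So it is congruent to $\pi/4$ modulo $\pi$ at $q$ distinct nonzero points $a_1,\dots,a_q$. Thus
\[
\re\Psi-\im\Psi=\prod_{j\le q}(w-a_jt),\qquad \im\Psi(a_j,1)\ne0 .
\]

Set $a_j=0$ for $q<j\le n$, and let $\ell_j=w-a_jt-b_j$. The lines $\ell_j=0$ and $\ell_k=0$ cross exactly when $(j,k)$ belongs to
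\[
\cE=\{(j,k):1\le j<k\le n,\ j\le q\}.
\]
Choose the real numbers $b_j$ generically, so that they are distinct and nonzero, no three lines meet in $\CC^2$, and no crossing lies on a coordinate axis. For small parameters $\epsilon=(\epsilon_{jk})$ define
\[
f=\prod_l\ell_l-\sum_{(j,k)\in\cE}\epsilon_{jk}p_{jk},\qquad p_{jk}=\prod_{l\ne j,k}\ell_l,\qquad\mathcal X=\{f=0\}\subset\CC^2 .
\]
Each $p_{jk}$ has total degree $n-2$ and degree at most $q-1$ in $t$.

Near the crossing $(j,k)$, the function $f/p_{jk}$ equals $\ell_j\ell_k-\epsilon_{jk}$ plus terms that are linear in $\epsilon$ and vanish at the crossing. The analytic Morse lemma with parameters gives local coordinates $(\zeta,\zeta')$, real for real arguments, in which
\[
f/p_{jk}=\zeta\zeta'-e_{jk},\qquad e_{jk}=\epsilon_{jk}+O(\|\epsilon\|^2).
\]
We label them so that $\zeta$ is a coordinate on line $j$ when $\epsilon=0$. From now on we use $e=(e_{jk})$ as the parameters in place of $\epsilon$.

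Fix a small $\varrho>0$, and call the part of $\mathcal X$ with $|\zeta|,|\zeta'|\le\varrho$ the \emph{neck} $(j,k)$. Outside the necks, $\mathcal X$ consists of $n$ \emph{sheets}. Sheet $j$ is a graph $w=w_j(t)$ close to line $j$. It depends analytically on $e$, and $w_j(t)=a_jt+b_j+O(1/t)$ at infinity.

If all $e_{jk}\ne0$, then $\mathcal X$ is smooth and connected. Adding a point $\infty_j$ to each sheet gives $n$ spheres joined by $|\cE|$ tubes, a surface of genus $|\cE|-n+1$. So the space $\Omega$ of Lemma~\ref{lem:abel} has dimension $|\cE|$.

The differentials $p_{jk}\,dt/f_w$ belong to $\Omega$. Indeed, they are holomorphic on the smooth curve $\mathcal X$, and the degree bounds give $p_{jk}/f_w=O(1/t)$ on every sheet. At $e=0$, such a differential equals $dt/\ell_k$ on line $j$, equals $dt/\ell_j$ on line $k$, and vanishes on the other lines. So their periods around the neck loops $|\zeta|=\varrho$ form a matrix that is analytic in $e$ and is diagonal and invertible at $e=0$.

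It follows that $\Omega$ has a basis $(\omega_{jk})$, analytic in $e$ near $0$, in which $\omega_{jk}$ has period $2\pi i$ around neck $(j,k)$ and period $0$ around the other necks. The residue theorem on each sheet gives
\begin{equation}\label{eq:res}
\Res_{\infty_j}\omega_{jk}=-1,\qquad\Res_{\infty_k}\omega_{jk}=1,\qquad\Res_{\infty_l}\omega_{jk}=0\quad(l\ne j,k).
\end{equation}
For real $e$, complex conjugation reverses each neck loop. So by uniqueness each $\omega_{jk}$ has real coefficients.

\subsection{A Function with Prescribed Zeros}
Let $\delta_1=1$, and let $\delta_2,\dots,\delta_n>0$ be small. Define
\[
\psi_j=\im\Psi(a_j,1)\quad(j\le q),\qquad\psi_j=\pm1/\delta_j\quad(j>q),
\]
with signs to be fixed in Section~\ref{app:roots}. Let $\mathcal D$ be the divisor on $\mathcal X$ made up of
\begin{itemize}
\item the $r$ points of sheet $1$ at which $W_\theta(t)=0$, and
\item for each $2\le j\le q$, the point of sheet $j$ with $t=-1/\delta_j$.
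\end{itemize}
Let $\mathcal D_0$ be the zero divisor of $t^qw^{n-q}$ on $\mathcal X$. It avoids the necks, and it has degree $n$ on each sheet $j\le q$ and degree $q$ on each other sheet. We will choose $e$ so that some function $\psi$ has divisor $\mathcal D-\mathcal D_0$ and values $\psi(\infty_j)=\psi_j$.

Assign to the necks the positive odd integers
\[
m_{1k}=2(n-k)+1\quad(2\le k\le q),\qquad m_{jk}=1\quad\text{for all other }(j,k)\in\cE .
\]
Take $m_{jk}$ copies of a path through neck $(j,k)$, from the point $\zeta'=\varrho$ on sheet $k$ to the point $\zeta=\varrho$ on sheet $j$. The boundary of these paths has the following degrees:
\[
\begin{array}{ll}
\text{on sheet }1:&\sum_{k=2}^q(2(n-k)+1)+(n-q)=r-n,\\[2pt]
\text{on sheet }2\le j\le q:&(n-j)-(j-2)-(2(n-j)+1)=1-n,\\[2pt]
\text{on sheet }j>q:&-q .
\end{array}
\]
These are exactly the degrees of $\mathcal D-\mathcal D_0$. So adding paths inside the sheets yields a chain $\Gamma$ with $\partial\Gamma=\mathcal D-\mathcal D_0$.

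We next find the singular part of $\int_\Gamma\omega_{jk}$. In a neck $\zeta\zeta'=e_*$, each basis differential has the form $\sum_{a,b\ge0}h_{ab}(e)\zeta^a\zeta'^b\,d\zeta/\zeta$, with a convergent power series. The terms with $a\ne b$ have the primitive $\sum h_{ab}\zeta^a\zeta'^b/(a-b)$, whose values at the two ends of the path are analytic in $e$ near $0$. The terms with $a=b$ contribute $\log(\varrho^2/e_*)$ times the period divided by $2\pi i$.

A path ending at $t=-1/\delta_l$ contributes $\log\delta_l$ times the residue at $\infty_l$, plus an analytic function. The endpoints at the roots of $W_\theta$ contribute a symmetric analytic function of those roots, hence an analytic function of $\theta$. All other contributions are analytic in $e$. By \eqref{eq:res} and the choice of the $\psi_j$, the quantity
\[
U_{jk}=e_{jk}^{m_{jk}}\,\frac{\delta_j}{\delta_k}\,\frac{\psi_j}{\psi_k}\,\exp\int_\Gamma\omega_{jk}
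\]
therefore extends to a nonvanishing analytic function of $(e,\delta_2,\dots,\delta_n,\theta)$ near the origin.

This function is real for real arguments. To see this, note that the conjugate chain $\bar\Gamma$ has the same boundary as $\Gamma$ and crosses each neck the same net number of times. So $\Gamma-\bar\Gamma$ is homologous to an integer combination of neck loops and loops around the points $\infty_l$. Hence $2i\im\int_\Gamma\omega_{jk}=\int_{\Gamma-\bar\Gamma}\omega_{jk}$ lies in $2\pi i\mathbb Z$, and the exponential is real.

Since $m_{jk}$ is odd, $U_{jk}$ has a real analytic $m_{jk}$th root. Put $\delta_j=\delta^{j-1}$ and consider the system
\begin{equation}\label{eq:fixed}
e_{jk}=\delta^{(k-j)/m_{jk}}\,U_{jk}^{1/m_{jk}},\qquad(j,k)\in\cE .
\end{equation}
For small $\delta>0$, the right side is a contraction on a small ball of real $e$. So there is a real solution $e(\theta)$, analytic in $\theta$ near $0$, with all entries nonzero. It tends to $0$ with $\delta$. Fix $\delta$ small enough that also $w_1'(0)\ne0$, which is possible because $a_1\ne0$.

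Equation \eqref{eq:fixed} says that $\exp\int_\Gamma\omega_{jk}=\psi_k/\psi_j$. Choose logarithms $c_j$ of the $\psi_j$. After adding neck loops to $\Gamma$, we have $\int_\Gamma\omega_{jk}=c_k-c_j$ for all $(j,k)\in\cE$. By \eqref{eq:res}, Lemma~\ref{lem:abel} provides the desired function $\psi$.

\subsection{The Characteristic Polynomial and Its Roots}\label{app:roots}
The function $g=t^qw^{n-q}\psi$ has no poles on the smooth affine curve $\mathcal X$, and its zero divisor there is $\mathcal D$. So it is the restriction of a polynomial, which we reduce modulo $f$ to have degree less than $n$ in $w$. For large $t$, Lagrange interpolation gives
\[
g(w,t)=\sum_j\frac{g(w_j(t),t)}{f_w(w_j(t),t)}\prod_{k\ne j}(w-w_k(t)).
\]
The fraction is $O(t)$ for $j\le q$ and $O(1)$ for $j>q$. Exactly $q$ of the $w_k$ grow linearly, and the others are bounded. Hence $g$ has total degree at most $n$ and degree at most $q$ in $t$. Its homogeneous part of degree $n$ is then divisible by $w^{n-q}$ and has degree less than $n$ in $w$. That part is determined by its values at the $q$ points $(a_j,1)$, so it equals $w^{n-q}\im\Psi$.

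Among polynomials with these degree bounds, $g$ is the only one that vanishes on $\mathcal D$ and has the prescribed limits $\psi_j$. Indeed, the difference of two such polynomials would have more zeros than poles on the compact surface. These conditions form a real linear system with coefficients analytic in $\theta$, where on sheet $1$ we require the remainder of $g(w_1(t),t)$ modulo $W_\theta$ to vanish. So $g$ is real and analytic in $\theta$.

For real $\tau$ near $1$, define
\[
\Phi_\theta=f+(1+i\tau)g .
\]
This polynomial is monic of degree $n$ in $w$. At $\tau=1$, its homogeneous part of degree $n$ is $w^{n-q}\Psi$. Interpolating at the points $b_l$ with $l>q$ shows that its coefficient of $t^q$ is
\[
\varphi(w)=\prod_{l>q}(w-b_l)\left(i^q\prod_{j\le q}d_j+(1+i)\sum_{l>q}\frac{\xi_l}{w-b_l}\right),\qquad
\xi_l=\frac{\psi_l\,b_l^{n-q}}{\prod_{k>q,\,k\ne l}(b_l-b_k)} .
\]
We fix the signs of the $\psi_l$ so that every $\xi_l$ has the sign of $\im(-i^q/(1+i))$, which is nonzero. This choice does not depend on $\delta$. Dividing the bracket by $1+i$ and taking imaginary parts shows that every root of $\varphi$ has $\im w<0$.

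We now move $\tau$ slightly to make $\Phi_0$ generic. At $\theta=0$, the polynomial $f$ has three properties: it is irreducible, its curve is smooth in $\CC^2$, and its coefficient of $t^q$ has $n-q$ simple roots. All but finitely many members $f+cg$ of the pencil share them. The first and third are Zariski open conditions. For the second, $f/g$ has finitely many critical values, and each of the finitely many common zeros of $f$ and $g$ is singular for at most one $c$.

Choose $\tau$ near $1$ so that $\Phi_0$ has all three properties and the roots of its $t^q$ coefficient, still denoted $\varphi$, remain in $\im w<0$. The form $\re\Psi+i\tau\im\Psi$ is a real polynomial in $(w,it)$ close to $\Psi$. So it again factors as $\prod_{j\le q}(w+id_jt)$, with slightly changed distinct $d_j>0$. These new values define $D$.

The real zeros of $\Phi_0$ are the real common zeros of $f$ and $g$. They are the point $(w_1(0),0)$ and $q-1$ points with $t<0$. As $t\to+\infty$, the roots of $\Phi_0(\cdot,t)$ are asymptotic to $-id_jt$ or tend to the roots of $\varphi$, so they lie in $\im w<0$. No root is real for $t>0$, so they lie in that half-plane for every $t>0$. At $t=0$ they lie in its closure, and only $w_1(0)$ is real. This root is simple, because there $f_w\ne0$ and both $f_w$ and $g_w$ are real.

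Let $w(t,\theta)$ be the continuation of this root. By Weierstrass preparation, $g(w_1(t),t)$ is a unit times $W_\theta(t)$. So, with bars denoting conjugation of coefficients, the following ideals of analytic germs in $(w,t,\theta)$ coincide:
\[
\bigl(w-w(t,\theta),\ w-\bar w(t,\theta)\bigr)=(\Phi_\theta,\bar\Phi_\theta)=(f,g)=\bigl(w-w_1(t),\ W_\theta(t)\bigr).
\]
Eliminating $w$ gives $-\im w(t,\theta)=V(t,\theta)W_\theta(t)$ for a unit $V$. We have $V(0,0)>0$ by the preceding paragraph. The same identity gives $w(t,0)=w_1(t)+O(t^r)$. Thus $\partial_tw(0,0)=w_1'(0)$ is real and nonzero when $r>1$.

\subsection{Proof of Proposition~\ref{prop:model}}
Lemma~\ref{lem:det} gives $\Phi_0=\det(wM_0+tM_1+M_2)$ with complex symmetric matrices $M_j$. Since $\det M_0=1$, a congruence makes $M_0=I$. The eigenvalues of $M_1$ are then $id_1,\dots,id_q$ and $0$. The curve has $n-q$ branches through the point at infinity of the $t$-axis, one for each root of $\varphi$. So $M_1$ has corank $n-q$ and is diagonalizable.

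A diagonalizable complex symmetric matrix is diagonalized by a complex orthogonal matrix. We may therefore take $M_1=iD$ and write $M_2=iZ$. The trailing block $Z_{22}$ has $\det(wI+iZ_{22})$ proportional to $\varphi$, so its eigenvalues are distinct and have positive real part. A further complex orthogonal change of the last $n-q$ coordinates makes it diagonal, which gives (c).

It remains to lift the family $\Phi_\theta$ to matrices. Let $\mathcal P$ be the space of polynomials of total degree at most $n-1$ and degree at most $q$ in $t$. Then
\[
\Phi_\theta\in\Phi_0+\mathcal P,\qquad\dim\mathcal P=\binom{n+1}2-\binom{n-q}2 .
\]
The map $Z'\mapsto\det(wI+i(Z'+tD))$ sends complex symmetric matrices into $\Phi_0+\mathcal P$. We show that its derivative at $Z$ is onto by bounding the kernel.

Write $M(t)=Z+tD$, and let $Y$ lie in the kernel. Then $\tr\bigl(Y\adj(wI+iM(t))\bigr)\equiv0$, so $\tr(YM(t)^k)=0$ for all $k\ge0$ and $t\in\CC$. Every eigenspace of $M(t)$ is one-dimensional, since the curve $\Phi_0=0$ is smooth in $\CC^2$. Hence the commutant of $M(t)$ is the $n$-dimensional space of polynomials in $M(t)$, all of which are symmetric.

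Consequently, $Q\mapsto QM(t)-M(t)Q$ is injective from skew-symmetric to symmetric matrices. By dimension, its image is the orthogonal complement of the commutant for the trace form. So $Y=Q(t)M(t)-M(t)Q(t)$ for a unique skew-symmetric $Q(t)$, which is an entire function of $t$.

For large $|t|$, the eigenvalues of $M(t)$ are $td_j+O(1)$ and the diagonal entries of $Z_{22}$ up to $O(1/t)$. Their gaps are bounded below, and a complex orthogonal eigenbasis tends to the standard basis. In that basis the diagonal of $Q(t)$ is zero, and its other entries are entries of $Y$ divided by the gaps. So $Q(t)$ is bounded, and it is constant by Liouville's theorem. Comparing coefficients of $t$ gives $QD=DQ$, so $Q$ is supported on the trailing block. The kernel thus has dimension at most $\binom{n-q}2$, and the derivative is onto.

The implicit function theorem now gives an analytic family $Z(\theta)$ with $Z(0)=Z$ and characteristic polynomial $\Phi_\theta$. With $\gamma=iw(t,\theta)$, Section~\ref{app:roots} proves (a) and the factorization in (b). It also gives $\im\partial_t\gamma(0,0)\ne0$ when $r>1$. If this number is positive, replace $Z(\theta)$ by its complex conjugate, which reverses the sign and preserves the other properties. \qed

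\end{document}
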